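\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\ou}{\bar u}
\newcommand{\ob}{\bar b}
\newcommand{\om}{\bar\mu}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\title{\bf Isolated Calmness of Regularized Least Squares\\ by Completing the Square}
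\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Nghia and Pham gave necessary and sufficient tangent cone
conditions for the isolated calmness of the solution mapping of least-squares problems with a
composite convex regularizer. We give an elementary proof of their full theorem. Sufficiency
follows by comparing two objective values after completing a square, and both necessity
statements follow from one inequality and the line segment principle. No second-order derivative,
implicit mapping theorem, duality theorem, or constraint qualification is used. The proof also
yields an explicit modulus and the solvability of nearby problems.}
\end{quote}

\section{Introduction}

An unknown signal observed through a linear operator $\Phi:\XX\to\EE$ is commonly estimated from
noisy data $b\in\EE$ by solving
\begin{equation}\label{eq:P}
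\min_{x\in\XX}\quad F_{b,\mu}(x):=\frac{1}{2\mu}\|\Phi x-b\|^2+g(Kx).
\end{equation}
Here $\XX\ne\{0\}$, $\YY$, and $\EE$ are Euclidean spaces, $K:\XX\to\YY$ is linear,
$g:\YY\to\R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.), and convex, and $\mu>0$ is a
tuning parameter. One would like an error in $(b,\mu)$ to cause at most a proportional error in the
estimate. The solution mapping $S(b,\mu):=\argmin F_{b,\mu}$ is called {\em isolated calm} at
$(\ob,\om)$ for $\ox\in S(\ob,\om)$ if, for some $\kappa>0$ and some neighborhoods $U$ of $\ox$
and $V$ of $(\ob,\om)$,
\begin{equation}\label{eq:IC}
\|x-\ox\|\le\kappa\big(\|b-\ob\|+|\mu-\om|\big)\quad\mbox{whenever}\quad (b,\mu)\in V,\;\;
x\in S(b,\mu)\cap U.
\end{equation}

The main theorem of Nghia and Pham \cite[Theorem~4.3]{NP26} relates this property to the condition
\begin{equation}\label{eq:intro}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big)=\{0\},
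\end{equation}
where $\oy$ is a Lagrange multiplier at $\ox$. The condition is sufficient when $g$ has quadratic
growth. A weaker form of it is always necessary, and \eqref{eq:intro} itself is necessary when
$\partial g^*(\oy)$ is polyhedral or its relative interior meets $\Img K$.

The proof of sufficiency in \cite{NP26} has four stages. The optimality system is linearized by an
implicit mapping theorem \cite{DR09}. The Levy--Rockafellar criterion reduces the question to the
kernel of a subgradient graphical derivative. That kernel is identified with the kernel of a second
subderivative, by a duality inequality from \cite{N25} and the Br{\o}ndsted--Rockafellar principle.
Finally it is computed through the equivalence of quadratic growth and metric subregularity
\cite{AG08}. The necessity statements use Fenchel--Rockafellar duality, a closedness criterion for
linear images of cones \cite{BM09}, and the intersection rule for tangent cones.

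We know of no other proof of the whole theorem. For $K$ the identity, Fadili, Nghia, and Phan
\cite[Theorem~3.3]{FNP23} had shown that, under quadratic growth, \eqref{eq:intro} characterizes
strong minimizers. Since second-order growth implies Lipschitz estimates for perturbed minimizers
\cite[Proposition~4.32]{BS00}, this offers a shorter route to sufficiency in that case, though one
that still passes through second subderivatives. Later work treats the equality constrained problem
\cite{NPVV26}, single-valued Lipschitz continuity \cite{SHN26}, and Hausdorff Lipschitz continuity
\cite{YYZ26}.

\medskip
{\bf Our Contribution.} We prove all parts of \cite[Theorem~4.3]{NP26} from the definitions and the
textbook facts listed in Section~2. For sufficiency, we write the inequality
$F_{b,\mu}(\ox+w)\le F_{b,\mu}(\ox)$ as a bound on a sum of two nonnegative terms. One term controls
$\|\Phi w\|$ and the other controls the distance from $Kw$ to the tangent cone. Condition
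\eqref{eq:intro} says exactly that these two quantities together control $\|w\|$. This replaces all
four stages above. For necessity, we work with feasible directions, for which the multiplier $\oy$
does not change, and take a closure at the end. This gives both necessity statements at once. The
Robinson constraint qualification, a standing assumption in \cite[Section~4]{NP26}, is not needed.

The ingredients have a history. Completing the square against a Bregman distance is the device of
Burger and Osher \cite{BO04} for convergence rates as $\mu\downarrow0$; we center it instead at a
solution with $\om>0$. Converting residual and Bregman estimates into a norm estimate by an
injectivity condition is familiar from sparse regularization \cite{GHS11,VPF14}. The distance to the
tangent cone appears in \cite[Lemma~3.2]{FNP23}, in a lower bound for the second subderivative. The
perturbation of $b$ in our necessity argument is the one used in \cite{NP26}, and the cone of
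feasible directions is used to characterize uniqueness in \cite[Theorem~3.2]{NPVV26}. What we add is
the observation that these elementary devices suffice for the entire theorem.

\section{Preliminaries}

We write $d(z;A)$ for the distance from $z$ to a set $A$, and $\cl A$, $\ri A$, and
$\cone A:=\{tz\mid t\ge0,\ z\in A\}$ for its closure, relative interior, and conic hull. The
{\em tangent cone} to a convex set $A$ at $z\in A$ is $T_A(z)=\cl\cone(A-z)$. Three facts about
convex sets in a Euclidean space will be used.
\begin{itemize}
\item[\bf(F1)] A nonempty convex set has nonempty relative interior \cite[Theorem~6.2]{R70}.
\item[\bf(F2)] If $A$ is convex, $z\in\cl A$, and $z'\in\ri A$, then $(1-s)z+sz'\in A$ for
$0<s\le1$. This is the line segment principle \cite[Theorem~6.1]{R70}.
\item[\bf(F3)] If $A$ is polyhedral and $0\in A$, then $\cone A$ is polyhedral and hence closed
\cite[Corollary~19.7.1]{R70}.
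\end{itemize}

The Fenchel conjugate $g^*$ enters only through the formula
$\partial g^*(y)=\{z\mid y\in\partial g(z)\}$ for the closed convex set $\partial g^*(y)$
\cite[Corollary~23.5.1]{R70}. The function $g$ satisfies the {\em quadratic growth condition} at
$\bar z$ for $\oy\in\partial g(\bar z)$ if there are $c,\ve>0$ with
\begin{equation}\label{eq:QG}
g(z)-g(\bar z)-\la\oy,z-\bar z\ra\ge\frac c2\,d\big(z;\partial g^*(\oy)\big)^2
\quad\mbox{whenever}\quad\|z-\bar z\|<\ve.
\end{equation}

In \cite{NP26} the solution mapping is described both as $S$ and as
\begin{equation}\label{eq:S0}
S_0(b,\mu):=\Big\{x\in\XX\;\Big|\;\frac1\mu\Phi^*(b-\Phi x)\in K^*\partial g(Kx)\Big\}.
\end{equation}
Adding the subgradient inequalities of the two terms in \eqref{eq:P} shows that
$S_0(b,\mu)\subset S(b,\mu)$. We need only this inclusion, and we prove the theorem for both
mappings.

\section{Completion of the square and inverse images of tangent cones}

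From now on we fix $\ob\in\EE$, $\om>0$, $\ox\in\XX$, and $\oy\in\YY$ such that
\begin{equation}\label{eq:KKT}
\oy\in\partial g(K\ox)\quad\mbox{and}\quad K^*\oy=\Phi^*\ou,\quad\mbox{where}\quad
\ou:=\frac{1}{\om}(\ob-\Phi\ox).
\end{equation}
Thus $\ox\in S_0(\ob,\om)$, with multiplier $\oy$. Moving $K\ox$ to the origin, we set
\[
C:=\partial g^*(\oy)-K\ox,\qquad T:=T_C(0)=T_{\partial g^*(\oy)}(K\ox),\qquad
D(z):=g(K\ox+z)-g(K\ox)-\la\oy,z\ra.
\]
The set $C$ is convex and $0\in C\subset T$. The first lemma collects the perturbations of both
parameters in a single vector $e$.

\begin{Lemma}[Completion of the square]\label{lem:sq}
Let $b\in\EE$, $\mu>0$, and $e:=(b-\ob)-(\mu-\om)\ou$. For every $w\in\XX$,
\begin{equation}\label{eq:sq}
2\mu\big[F_{b,\mu}(\ox+w)-F_{b,\mu}(\ox)\big]=\|\Phi w-e\|^2+2\mu D(Kw)-\|e\|^2.
\end{equation}
\end{Lemma}
\begin{proof}
By \eqref{eq:KKT}, $b-\Phi\ox=e+\mu\ou$ and $\la\ou,\Phi w\ra=\la\oy,Kw\ra$. So the left-hand side is
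\[
\|\Phi w\|^2-2\la e+\mu\ou,\Phi w\ra+2\mu\big[D(Kw)+\la\oy,Kw\ra\big]
=\|\Phi w\|^2-2\la e,\Phi w\ra+2\mu D(Kw).\qedhere
\]
\end{proof}

The second lemma is standard; compare \cite[Theorem~6.7]{R70}.

\begin{Lemma}[Inverse image of a tangent cone]\label{lem:cone}
Let $A\subset\YY$ be convex with $0\in A$. If $A$ is polyhedral or $\Img K\cap\ri A\ne\emptyset$,
then $K^{-1}(T_A(0))\subset\cl K^{-1}(\cone A)$.
\end{Lemma}
\begin{proof}
If $A$ is polyhedral, then $T_A(0)=\cone A$ by (F3). Suppose that $Ka\in\ri A$. The convex set
$\cone A$ contains $A$ and has the same affine hull, namely the span of $A$, so
$Ka\in\ri(\cone A)$. If $Kw\in T_A(0)=\cl\cone A$, then (F2) gives $(1-s)w+sa\in K^{-1}(\cone A)$
for $0<s\le1$. Let $s\downarrow0$.
\end{proof}

\section{Isolated calmness for regularized least-squares problems}

We can now prove \cite[Theorem~4.3]{NP26}.

\begin{Theorem}[Tangent cone conditions for isolated calmness]\label{thm:main}
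Let \eqref{eq:KKT} hold.
\begin{itemize}
\item[\bf(a)] If $S$ is isolated calm at $(\ob,\om)$ for $\ox$, then
\begin{equation}\label{eq:N}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)\cap\Img K}(K\ox)\big)=\{0\}.
\end{equation}
\item[\bf(b)] If $g$ satisfies the quadratic growth condition at $K\ox$ for $\oy$ and
\begin{equation}\label{eq:S}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big)=\{0\},
\end{equation}
then $S$ is isolated calm at $(\ob,\om)$ for $\ox$.
\item[\bf(c)] Suppose that {\bf(i)} $\partial g^*(\oy)$ is polyhedral or {\bf(ii)}
$\Img K\cap\ri\partial g^*(\oy)\ne\emptyset$. Then isolated calmness of $S$ at $(\ob,\om)$ for $\ox$
implies \eqref{eq:S}. Hence the two are equivalent under the growth condition in {\bf(b)}.
\end{itemize}
All three statements also hold with $S_0$ in place of $S$.
\end{Theorem}

\begin{proof}
{\em Necessity: parts {\bf(a)} and {\bf(c)}.} Suppose that $S$ or $S_0$ is isolated calm with
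constant $\kappa$, and let $Kw\in\cone C$. Since $C$ is convex and contains $0$, for all small $t>0$
we have $tKw\in C$, that is, $\oy\in\partial g(K(\ox+tw))$. Replacing $(\ox,\ob)$ by
$(\ox+tw,\ob+t\Phi w)$ leaves the residual $\ob-\Phi\ox$ unchanged, so \eqref{eq:KKT} gives
\[
\ox+tw\in S_0(\ob+t\Phi w,\om)\subset S(\ob+t\Phi w,\om).
\]
For small $t$, \eqref{eq:IC} yields $\|w\|\le\kappa\|\Phi w\|$. This inequality extends by
continuity to the closure of $K^{-1}(\cone C)$, whence
\begin{equation}\label{eq:rad}
\Ker\Phi\cap\cl K^{-1}(\cone C)=\{0\}.
\end{equation}
Lemma~\ref{lem:cone} applies to $A=C\cap\Img K=(\partial g^*(\oy)\cap\Img K)-K\ox$, whose relative
interior is nonempty by (F1) and lies in $\Img K$. As $A\subset C$, \eqref{eq:rad} implies
\eqref{eq:N}. Under {\bf(i)} or {\bf(ii)} the lemma applies to $A=C$ as well, and \eqref{eq:rad}
implies \eqref{eq:S}.

\medskip
{\em Sufficiency: part {\bf(b)}.} Since $T$ is a closed cone, the function
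$w\mapsto\|\Phi w\|+d(Kw;T)$ is continuous and positively homogeneous, and by \eqref{eq:S} it
vanishes only at $0$. Its minimum $\gamma$ on the unit sphere is therefore positive, and
\begin{equation}\label{eq:gamma}
\gamma\|w\|\le\|\Phi w\|+d(Kw;T)\quad\mbox{for all}\quad w\in\XX.
\end{equation}
Take $c,\ve$ from \eqref{eq:QG}, and let $w$ satisfy $\|Kw\|<\ve$ and
$F_{b,\mu}(\ox+w)\le F_{b,\mu}(\ox)$. Quadratic growth and $C\subset T$ give
$2D(Kw)\ge c\,d(Kw;C)^2\ge c\,d(Kw;T)^2$. Hence, by Lemma~\ref{lem:sq},
\[
\|\Phi w-e\|^2+c\mu\,d(Kw;T)^2\le\|e\|^2.
\]
Thus $\|\Phi w\|\le2\|e\|$ and $d(Kw;T)\le\|e\|/\sqrt{c\mu}$, and \eqref{eq:gamma} gives
\begin{equation}\label{eq:est}
\|w\|\le\rho(b,\mu):=\frac1\gamma\Big(2+\frac1{\sqrt{c\mu}}\Big)\big\|(b-\ob)-(\mu-\om)\ou\big\|.
\end{equation}
This applies to $w=x-\ox$ for every $x\in S(b,\mu)$ in $U:=\{x\mid\|K(x-\ox)\|<\ve\}$. So
\eqref{eq:IC} holds for $S$, and therefore for $S_0$, with $V=\EE\times(\om/2,\infty)$ and
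$\kappa=\gamma^{-1}\big(2+\sqrt{2/(c\om)}\big)\max\{1,\|\ou\|\}$.
\end{proof}

This finishes the proof of the theorem; the rest of the section contains two complements.
Definition \eqref{eq:IC} allows $S(b,\mu)\cap U$ to be empty. However, \eqref{eq:est} was derived
for points that are merely no worse than $\ox$, and so it also gives {\em robust} isolated calmness
in the sense of \cite{DSZ17}.

\begin{Corollary}[Solvability of nearby problems]\label{cor:robust}
Under the assumptions of Theorem~\ref{thm:main}{\bf(b)}, let $\|K\|\rho(b,\mu)<\ve$, as is the case
for all $(b,\mu)$ near $(\ob,\om)$. Then $S(b,\mu)\ne\emptyset$, and $\|x-\ox\|\le\rho(b,\mu)$ for
every $x\in S(b,\mu)$.
\end{Corollary}
\begin{proof}
The set $L:=\{w\mid F_{b,\mu}(\ox+w)\le F_{b,\mu}(\ox)\}$ is closed and convex and contains $0$. If
some $w\in L$ had $\|w\|>\rho(b,\mu)$, we could shrink it within $L$ so that $\|K\|\|w\|<\ve$ while
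still $\|w\|>\rho(b,\mu)$, contrary to \eqref{eq:est}. So $\|w\|\le\rho(b,\mu)$ on $L$, and the
l.s.c.\ function $F_{b,\mu}$ attains its infimum on the compact sublevel set $\ox+L$.
\end{proof}

Without {\bf(i)} or {\bf(ii)}, neither \eqref{eq:N} nor \eqref{eq:S} characterizes isolated
calmness, even when $g$ is finite and has quadratic growth.

\begin{Example}[The gap between the two conditions]
Let $\XX=\R^2$, $\YY=\R^2\times\R$, $\EE=\R$, and
\[
\varphi(x):=\max\{x_1^2,x_2^4\},\qquad g(x,t):=\max\{\varphi(x)-t,0\},\qquad Kx:=(x,0),
\]
so that $g\circ K=\varphi$. Take $\ox=0$, $\oy=0$, $\ob=0$, and any $\om>0$. Then $C=\argmin g$ is
the epigraph of $\varphi$. Since $(x,t+g(x,t))\in C$, we have $g\ge d(\cdot;C)$, so \eqref{eq:QG}
holds with $c=2$ and $\ve=1$. As $C\cap\Img K=\{0\}$ and $K$ is injective, \eqref{eq:N} holds for
every linear $\Phi:\R^2\to\R$. For each $w$, the points $(w,\varphi(sw)/s)\in\cone C$ tend to $Kw$
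as $s\downarrow0$. Hence $K^{-1}(T)=\R^2$, and \eqref{eq:S} fails for every such $\Phi$.

If $\Phi x=x_1$, the solutions are given by $x_1=b/(1+2\mu)$ and $|x_2|\le\sqrt{|x_1|}$, so $S$ is
not isolated calm. If $\Phi x=x_2$, they are given by $x_2+4\mu x_2^3=b$ and $|x_1|\le x_2^2$. Then
$\|x\|\le|b|+b^2$, so $S$ is isolated calm.
\end{Example}

\section{Conclusion}

The theorem of Nghia and Pham follows from the identity \eqref{eq:sq}, compactness of the unit
sphere, and three basic facts on convex sets. The argument applies to both descriptions of the
solution mapping and gives the explicit bound \eqref{eq:est}. The second-order theory of
\cite{NP26} also serves other results of that paper, on general smooth fidelity terms and on
primal-dual systems, which we have not treated here.

\begin{thebibliography}{99}

\bibitem{AG08} F. J. Arag\'on Artacho and M. H. Geoffroy: Characterization of metric regularity of
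subdifferentials, {\em J. Convex Anal.}, {\bf 15}, 365--380, 2008.

\bibitem{BS00} J. F. Bonnans and A. Shapiro: {\em Perturbation Analysis of Optimization Problems},
Springer, New York, 2000.

\bibitem{BM09} J. M. Borwein and W. B. Moors: Stability of closedness of convex cones under linear
mappings, {\em J. Convex Anal.}, {\bf 16}, 699--705, 2009.

\bibitem{BO04} M. Burger and S. Osher: Convergence rates of convex variational regularization,
{\em Inverse Problems}, {\bf 20}, 1411--1421, 2004.

\bibitem{DSZ17} C. Ding, D. Sun, and L. Zhang: Characterization of the robust isolated calmness for
a class of conic programming problems, {\em SIAM J. Optim.}, {\bf 27}, 67--90, 2017.

\bibitem{DR09} A. L. Dontchev and R. T. Rockafellar: {\em Implicit Functions and Solution
Mappings}, Springer, Dordrecht, 2009.

\bibitem{FNP23} J. Fadili, T. T. A. Nghia, and D. N. Phan: Geometric characterizations for strong
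minima with applications to nuclear norm minimization problems, arXiv:2308.09224, 2023.

\bibitem{GHS11} M. Grasmair, M. Haltmeier, and O. Scherzer: Necessary and sufficient conditions for
linear convergence of $\ell^1$-regularization, {\em Comm. Pure Appl. Math.}, {\bf 64}, 161--182,
2011.

\bibitem{N25} T. T. A. Nghia: Geometric characterizations of Lipschitz stability for convex
optimization problems, {\em SIAM J. Optim.}, {\bf 35}, 927--958, 2025.

\bibitem{NP26} T. T. A. Nghia and H. N. Pham: Isolated calmness in regularized convex optimization,
arXiv:2601.18038, 2026.

\bibitem{NPVV26} T. T. A. Nghia, H. N. Pham, N. V. Vo, and K. V. H. Vu: Isolated calmness of
regularized linear inverse problems, arXiv:2609.06238, 2026.

\bibitem{R70} R. T. Rockafellar: {\em Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{SHN26} L. Smulansky, T. Hoheisel, and T. T. A. Nghia: Stability results for regularized
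least-squares problems via generalized Hessian expressions and monotone generalized equations,
arXiv:2606.00526, 2026.

\bibitem{VPF14} S. Vaiter, G. Peyr\'e, and J. Fadili: Low complexity regularization of linear
inverse problems, arXiv:1407.1598, 2014.

\bibitem{YYZ26} P. Yang, W. Yao, and J. Zhang: A composite representation theorem for solution
mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability,
arXiv:2610.17105, 2026.

\end{thebibliography}
\end{document}
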